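# Posterior means of NRMI mixtures without sums over partitions

Claude

*Autonomous unpublished manuscript*

The known expressions for the posterior distribution of a mean of a mixture of normalized random measures with independent increments (NRMI's) involve a sum over all partitions of the sample. For mixtures over a compact interval, we replace this sum by a Fourier integral of low dimension, with an error bound valid for every NRMI. When the Lévy intensity is analytic, we show how to evaluate this integral deterministically. For entire kernels, such as the normal, accuracy ε is attained from n observations in time polynomial in n/ε, outside a set of samples of negligible probability. For the extended gamma and generalized gamma NRMI's and the two-parameter Poisson–Dirichlet process, only a growth bound on the data is needed, and the posterior density is obtained as well.

*Keywords:* Bayesian nonparametrics; completely random measures; computational complexity; Gauss quadrature; means of random probability measures; mixture models

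## 1. Introduction

The distribution theory of random means began with the work of Cifarelli and Regazzini [5] on the Dirichlet process. It was carried over to NRMI's in [18] and to their mixtures in [16]; see [13] for a review. James, Lijoi and Prünster [9] then obtained the posterior density and distribution function of a mean, both for direct observations (their Theorem 3.1) and for mixtures (their Theorem 3.2). The mixture formulae have one term for each partition of $\{1,\dots,n\}$. Section 5 of [9] identifies this as the obstacle to using them.

The methods known to us do not remove this obstacle. Subset convolution evaluates sums of this kind in $O(n^32^n)$ operations [11]. Expanding the likelihood into monomials, as in [2, 14], takes polynomial time if the kernel has fixed rank. For the normal kernel, truncating and expanding gives $n^{\Theta(\log n/\log\log n)}$ terms. The simulation schemes for NRMI's in [1, 6] come with no polynomial bound on the time needed to reach a given posterior accuracy. Rigorous guarantees exist for related problems, such as two-component mixtures [15] and nonparametric maximum likelihood [17, 21].

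In this paper, we improve the mixture theorem of [9] by eliminating the partitions and reducing the cost from exponential to polynomial. As in [9], our interest is in priors beyond the Dirichlet process. These may be non-homogeneous, and their number of non-negligible jumps may be a power of $n$. For example, consider a normal location mixture on a compact interval, driven by any of the priors in Section 4 of [9] with analytic parameters. For every sample with $\max_i|Y_i|\le(\log 2n)^b$, where $b<1$, we compute the posterior density of a mean within $L^1$ distance $\varepsilon$. The algorithm is deterministic and uses $(n/\varepsilon)^{O(1)}$ bit operations.

Several ingredients come from earlier work. Moment matching and Gauss quadrature are standard tools for mixtures [7, 20]. Our bound on the exceptional samples is the covering argument used in universal coding; compare [19]. Lemma A.2 adapts the Griffiths–Dwork reduction by integration by parts, together with a deformation of the leading terms. The singly exponential cost of that method for rational integrands is due to Bostan, Lairez and Salvy [4]. The change of measure in Section 4.2 is Cramér's.

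Section 2 fixes the model and the assumptions. Section 3.1 gives the partition-free expression and Section 3.2 deals with its evaluation. Section 4 treats particular priors, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Preliminaries and basic definitions

Let $\mathbb X=[-1,1]$ and write $\mu(f)=\int f\,\mathrm d\mu$. Let $\tilde\mu$ be a completely random measure (CRM) on $\mathbb X$ with intensity $\nu(\mathrm dv,\mathrm dx)=\rho(\mathrm dv|x)\alpha(\mathrm dx)$, whose total mass $T$ is a.s. positive and finite. For bounded $f$ with $\operatorname{Re}f\ge0$,
$$\mathbb E\,e^{-\tilde\mu(f)}=e^{-\psi(f)},\qquad \psi(f)=\int(1-e^{-vf(x)})\,\nu(\mathrm dv,\mathrm dx).$$
On positive constants, $\psi$ is increasing and concave. The random probability measure $\tilde P=\tilde\mu/T$ is an NRMI.

It is convenient to allow a weight on the total mass. The prior is the law of $\tilde P$ under
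$$\mathrm d\mathbb P_\omega=\omega(T)\,\mathrm d\mathbb P,\qquad \omega(t)=c_\omega t^{-\theta}e^{-\tau t},$$
where $\tau\ge0$ and $\mathbb E\,\omega(T)=1$. The NRMI itself corresponds to $\omega=1$.

Given $\tilde P$, the observations $Y_1,\dots,Y_n$ are i.i.d. with law $\tilde Q$ and density $\int k(y,x)\tilde P(\mathrm dx)$ with respect to a measure $\mathrm dy$. We consider a fixed number $r$ of means,
$$\tilde Q(g_l)=\tilde P(h_l),\qquad h_l(x)=\int g_l(y)k(y,x)\,\mathrm dy,\qquad l=1,\dots,r,$$
where $\int|g_l(y)|k(y,x)\,\mathrm dy$ is bounded on $\mathbb X$. After an affine change of $g_l$, we may assume that $1/4\le h_l\le3/4$. Put $\mathbf h=(h_1,\dots,h_r)$, $f_i(x)=k(Y_i,x)/k(Y_i,0)$ and
$$W(P)=\prod_{i=1}^nP(f_i),\qquad Z=\mathbb E_\omega W(\tilde P),\qquad Z^*=\max_PW(P),\qquad \Delta=\log(Z^*/Z).$$
Here and below, $P$ ranges over probability measures on $\mathbb X$. Up to a known factor, $Z$ is the marginal likelihood. The posterior distribution $\mathbb G^{\mathbf Y}$ of $\tilde P(\mathbf h)$ is given by
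$$\int\Phi\,\mathrm d\mathbb G^{\mathbf Y}=Z^{-1}\,\mathbb E_\omega[\Phi(\tilde P(\mathbf h))W(\tilde P)].$$

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the prior, the kernel and the $g_l$'s. Throughout, $\ell$ is an integer larger than such a constant, $n\le e^\ell$, $D=2q-1\ge3$ is an odd integer and $K=\ell+D$. We identify the space $\mathscr P_D$ of real polynomials of degree at most $D$ with the space $\mathbb R^{2q}$ of coefficient vectors. The supremum norm on $\mathbb X$ is $\|\cdot\|_{\mathbb X}$, and $\|\cdot\|_1$, $|\cdot|$, $\|\cdot\|_\infty$ are the usual norms of vectors.

**Definition 2.1.** *A positive function $f$ on $\mathbb X$ is $(\ell,D)$-regular, or simply regular, if:*

(i) *$\log f$ extends holomorphically to the complex $1/\ell$-neighborhood of $\mathbb X$, with $|\log f|\le\ell$ there;*

(ii) *$\|f-p\|_{\mathbb X}\le e^{-3\ell}$ for some $p\in\mathscr P_D$.*

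If the $f_i$'s are regular, then
$$Z^*\le e^{2n\ell}\,W(P)\quad\text{for every }P.\tag{1}$$

Two conditions on the prior will be used.

**(A1)** $\alpha(\mathrm dx)=a(x)\,\mathrm dx$, and $\phi(z,x)=a(x)\int(1-e^{-vz})\rho(\mathrm dv|x)$ extends holomorphically to $\{z\ne0:|\arg z|<\pi/2+c\}\times\{x:\operatorname{dist}(x,\mathbb X)<c\}$, where $|\phi(z,x)|\le C(1+\psi(|z|))$.

**(A2)** $\mathbb E[T^c+T^{-c}+\omega(T)^{1+c}]<\infty$.

Condition (A1) holds for every homogeneous CRM with analytic $a$ and a completely monotone Lévy density. Indeed, $\phi(z,x)/a(x)$ is then a positive mixture of the functions $z/(z+t)$, $t>0$, and $|z+t|\ge c(|z|+t)$ on the sector.

All algorithms are deterministic, and their cost is counted in bit operations. We assume that the parameters of the prior can be computed to $j$ bits in time polynomial in $j$. We assume the same of the values of $a,\phi,f_i,h_l$ at rational points, with time also polynomial in the length of the argument.

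## 3. Posterior distribution of means

### 3.1. A partition-free expression

Let $U$ be the arcsine law on $\mathbb X$ and let $\delta_0=3^{-D-3}e^{-4\ell}$. Fix $0<u_-<u_+$ and $0<\delta\le\delta_0$ such that $\tau\delta\le e^{-\ell}u_-$, and put $\eta=\delta^3$. For $\lambda\in\mathscr P_D$ nonnegative on $\mathbb X$, set
$$\chi(u,P)=\frac1{(2\pi)^{2q}}\int_{\mathbb R^{2q}}\exp\Big\{(P-\delta U)(z)-\psi(uz)+\frac{\eta^2}2\sum_{j=0}^Dz_j^2\Big\}\,\mathrm ds,\tag{2}$$
where $z=\lambda+\mathrm is$ is the polynomial with coefficients $z_0,\dots,z_D$. For a probability vector $w=(w_1,\dots,w_q)$ and $x\in\mathbb X^q$, write $P_{w,x}=\sum_jw_j\delta_{x_j}$ and $\mathrm dw=\mathrm dw_1\cdots\mathrm dw_{q-1}$. Define
$$\varpi(w,x)=\frac1{q!}\prod_jw_j\prod_{i<j}(x_i-x_j)^4\int_{u_-}^{u_+}\omega(1/u)\,\chi(u,P_{w,x})\,\frac{\mathrm du}u.\tag{3}$$
The first result requires neither (A1) nor (A2).

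**Theorem 3.1.** *The function $\chi$ is nonnegative and does not depend on $\lambda$. If the $f_i$'s and $h_l$'s are regular, then, for every 1-Lipschitz $\Phi:\mathbb R^r\to[0,1]$,*
$$\Big|\iint\Phi(P_{w,x}(\mathbf h))\,W(P_{w,x})\,\varpi(w,x)\,\mathrm dw\,\mathrm dx-Z\int\Phi\,\mathrm d\mathbb G^{\mathbf Y}\Big|\le Ce^{-\ell}Z+\mathcal EZ^*,\tag{4}$$
*where*
$$\mathcal E=\mathbb P_\omega\Big\{T\notin\Big[\frac1{u_+},\frac1{2u_-}\Big]\Big\}+e^{-1/\delta}\int_{u_-}^{u_+}\omega(1/u)\,\frac{\mathrm du}u.$$

By (1), one can choose $u_\pm$ and then $\delta$, without looking at the data, so that $\mathcal EZ^*\le e^{-\ell}Z$. Let $d_{\mathrm W}$ denote the Wasserstein distance of order 1. Then $\mathbb G^{\mathbf Y}$ is within $d_{\mathrm W}$-distance $O(e^{-\ell})$ of the law of $\sum_jw_j\mathbf h(x_j)$ under the density proportional to
$$\varpi(w,x)\prod_{i=1}^n\sum_{j=1}^qw_jk(Y_i,x_j).$$
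A single product has thus replaced the sum over partitions.

### 3.2. Evaluation

The integral in (4) has dimension $4q$, and its integrand is both peaked and oscillating. A grid fine enough to resolve it would have a power of $n$ points in each coordinate. The next result avoids such a grid.

**Theorem 3.2.** *Assume* (A1), (A2) *and $\tau=0$. Let $0<\varepsilon<1/2$, $e^\ell\ge Cn/\varepsilon^2$ and $L\ge K$. Suppose that all $f_i$, $h_l$ and $1-h_l$ are regular. In*
$$e^{O(\ell)}L^{O(D)}$$
*bit operations, one can compute a number $\hat Z$ and a finitely supported distribution $\hat{\mathbb G}$ which satisfy*
$$|\hat Z/Z-1|\le\varepsilon,\qquad d_{\mathrm W}(\hat{\mathbb G},\mathbb G^{\mathbf Y})\le\varepsilon\tag{5}$$
*whenever $\Delta\le L$. Moreover, under the marginal law of the sample, the probability that all $f_i$'s are regular and $\Delta>L$ is at most $e^{CK^2-L}$.*

The cost is polynomial under the following condition, whose constants are regarded as part of the model.

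**(E)** For every $\ell\ge C\log 2n$, the functions $f_i$, $h_l$ and $1-h_l$ satisfy (i) of Definition 2.1. They also extend holomorphically to the disc $|x|\le\ell^c$, with modulus at most $e^\ell$ there.

**Corollary 3.1.** *Assume* (A1), (A2) *and $\tau=0$. There is an algorithm which uses $(n/\varepsilon)^{O(1)}$ bit operations on samples satisfying* (E). *The marginal probability that* (E) *holds and its output violates* (5) *is at most $\exp\{-\log^2(n/\varepsilon)\}$.*

*Remark 3.1.* For the normal kernel with fixed variance $\sigma_0^2$, one has $f_i(x)=\exp\{(Y_ix-x^2/2)/\sigma_0^2\}$. If $g_l$ grows at most exponentially, then $h_l$ is entire and $|h_l(x)|\le Ce^{C|x|^2}$. Hence (E) holds when $\max_i|Y_i|\le(\log2n)^b$ for a fixed $b<1$. If $b>1/2$, this bound fails with probability smaller than any power of $1/n$.

Condition (E) imposes no shape constraint on the kernel and no conjugacy. For a Student location kernel, which is not entire, and analytic $h_l$'s, one can take $D=O(\ell)$ for every sample. Theorem 3.2 then gives the cost $(n/\varepsilon)^{O(\log\log(n/\varepsilon))}$.

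## 4. Applications

For the priors studied in Section 4 of [9], the exceptional set in Theorem 3.2 can be removed. In this section, $a$ and $\beta$ are positive and real analytic on a neighborhood of $\mathbb X$. We keep the assumptions of Theorem 3.2 on $\varepsilon$, $\ell$, the $f_i$'s and the $h_l$'s.

### 4.1. Extended gamma NRMI's

Here $\omega=1$ and $\nu(\mathrm dv,\mathrm dx)=v^{-1}e^{-\beta(x)v}a(x)\,\mathrm dv\,\mathrm dx$.

**Proposition 4.1.** *For an extended gamma NRMI,* (A1) *and* (A2) *hold and $\Delta\le CK^2$. Hence* (5) *is achieved for every sample with regular $f_i$'s in $e^{O(\ell)}K^{O(D)}$ bit operations.*

### 4.2. Generalized gamma NRMI's

Let $\tilde\mu$ be the stable CRM of index $\gamma\in(0,1)$, so that
$$\nu(\mathrm dv,\mathrm dx)=\frac{\gamma}{\Gamma(1-\gamma)}\,v^{-1-\gamma}a(x)\,\mathrm dv\,\mathrm dx,\qquad\phi(z,x)=a(x)z^\gamma.\tag{6}$$
Take $\theta=0$ and $\tau>0$. Under $\mathbb P_\omega$, the intensity is multiplied by $e^{-\tau v}$, and $\tilde P$ is a generalized gamma NRMI.

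This prior gives exponentially small probability to the event that the small jumps have negligible mass. The proof of Proposition 4.1 therefore does not apply. We use instead the freedom in (2), and choose $\lambda$ to limit the cancellation in the integral.

**Proposition 4.2.** *For a generalized gamma NRMI,* (5) *is achieved for every sample with regular $f_i$'s in $e^{O(\ell)}K^{O(D)}$ bit operations.*

#### 4.2.1. The two-parameter Poisson–Dirichlet process

Taking (6) with $\tau=0$ and $\theta>-\gamma$ gives the two-parameter Poisson–Dirichlet process; see [9], Section 4.2.1. The case $\theta=0$ is the normalized stable process.

**Proposition 4.3.** *The conclusions of Proposition 4.1 hold for the two-parameter Poisson–Dirichlet process.*

### 4.3. Posterior densities

For these priors, we recover both objects that appear in Theorem 3.2 of [9].

**Theorem 4.1.** *Consider any prior of this section. Let $r=1$, let $h_1$ be non-constant and let the sample satisfy* (E). *Then $\mathbb G^{\mathbf Y}$ has a density $p^{\mathbf Y}$. In $(n/\varepsilon)^{O(1)}$ bit operations, one can compute a piecewise linear density $\hat p$ such that*
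$$\int|\hat p(\sigma)-p^{\mathbf Y}(\sigma)|\,\mathrm d\sigma\le\varepsilon.$$
*In particular, the posterior distribution function is obtained with uniform error at most $\varepsilon$.*

## 5. Concluding remarks

The formulae in [9] are identities and hold on any Polish space. Ours are approximations with a prescribed error, and they require a smooth kernel with a one-dimensional parameter in a compact interval. The dimension is used twice: in Gauss quadrature, and in describing a polynomial by its roots. We prove nothing for unbounded or multivariate parameters.

We have not tried to optimize the exponents, and the algorithms are not proposed as practical substitutes for simulation. They show that, for these models, the exponential cost noted in [9] comes from the representation by partitions and is not inherent in the posterior distribution.

## Appendix

Write $\mathbf m(\mu)=(\mu(1),\mu(x),\dots,\mu(x^D))$, and let $\mathscr M$ be the set of $y\in\mathbb R^D$ such that $(1,y)=\mathbf m(P)$ for some $P$. We use three classical facts [10].

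- A linear functional on $\mathscr P_D$ that is nonnegative on polynomials nonnegative on $\mathbb X$ is represented by a positive measure on $\mathbb X$.
- Every finite positive measure on $\mathbb X$ has the same vector $\mathbf m$ as one with at most $q$ atoms.
- The interior points $y$ of $\mathscr M$ correspond bijectively to the probability measures $P_y$ with exactly $q$ atoms, all in $(-1,1)$.

**Lemma A.1.** (a) *$\|p\|_1\le3^{D+1}\|p\|_{\mathbb X}$ for $p\in\mathscr P_D$.*

(b) *If $\|\mathbf m(P)-\mathbf m(P')\|_\infty\le3\delta_0$, then $|P(f)-P'(f)|\le3e^{-3\ell}$ for regular $f$. If the $f_i$'s are regular, then also $|\log W(P)-\log W(P')|\le3e^{-\ell}$.*

(c) *If $\|(1,y)-\mathbf m(U)\|_\infty\le3^{-D-1}$, then $y\in\mathscr M$.*

**Proof.** The Chebyshev polynomials satisfy $\|T_j\|_1\le3^j$, by their recurrence. The Chebyshev coefficients of $p$ are at most $2\|p\|_{\mathbb X}$ in modulus. This gives (a).

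Approximating $f$ as in Definition 2.1 and using (a), we get
$$|P(f)-P'(f)|\le2e^{-3\ell}+3^{D+1}\cdot2e^\ell\cdot3\delta_0\le3e^{-3\ell}.$$
Since $f\ge e^{-\ell}$ and $n\le e^\ell$, (b) follows.

For (c), let $b_j$ be the scalar product of $(1,y)$ with $T_j$, for $1\le j\le D$. Since $U(T_j)=0$, we have $|b_j|\le3^{j-D-1}$. Hence $(1+2\sum_jb_jT_j)\,\mathrm dU$ is a probability measure, and its moment vector is $(1,y)$. □

**Proof of Theorem 3.1.** Let $\varphi_\eta$ be the centered normal density with covariance $\eta^2I$, in the dimension given by its argument. For any real $\lambda$, with $z=\lambda+\mathrm is$,
$$\varphi_\eta(y)=(2\pi)^{-2q}\int e^{-z\cdot y+\eta^2z\cdot z/2}\,\mathrm ds,\qquad y\in\mathbb R^{2q}.$$
Since $\lambda\ge0$ on $\mathbb X$, Fubini's theorem gives
$$\chi(u,P)=\mathbb E\,\varphi_\eta\big(u\,\mathbf m(\tilde\mu)+\delta\,\mathbf m(U)-\mathbf m(P)\big).$$
This proves the first assertion.

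Put $\Psi(P)=\Phi(P(\mathbf h))W(P)$. The map from $(w,x)$ to the moments of $P_{w,x}$ is $q!$-to-one almost everywhere. Its Jacobian is the confluent Vandermonde determinant $\prod_jw_j\prod_{i<j}(x_i-x_j)^4$. The double integral in (4) therefore equals
$$\mathbb E\int_{u_-}^{u_+}\omega(1/u)\,\varphi_\eta(uT+\delta-1)\,H(uT,\tilde P)\,\frac{\mathrm du}u.\tag{7}$$
Here $H(v,P)\in[0,Z^*]$ is the expectation of $\Psi(P_y)1_{\mathscr M}(y)$ when $y_j=vP(x^j)+\delta U(x^j)+\eta G_j$ and $G_1,\dots,G_D$ are independent standard normal variables.

Suppose that $v$ lies in the window $|v+\delta-1|\le\delta^2$ and that $\|G\|_\infty\le1/\delta$. Then $(1,y)$ is within $2\delta^2<3^{-D-1}\delta$ of $\mathbf m((1-\delta)P+\delta U)$. By Lemma A.1(c) and convexity, $y$ is interior to $\mathscr M$. Also, $(1,y)$ is within $3\delta$ of $\mathbf m(P)$, so Lemma A.1(b) applies. The event $\|G\|_\infty>1/\delta$ has probability at most $e^{-1/\delta}\le e^{-\ell-2n\ell}$. Using (1), we conclude that
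$$H(v,P)=\Psi(P)+O(e^{-\ell})W(P)$$
on the window.

For $v=uT$ in the window and $u\ge u_-$, we have $\omega(1/u)/\omega(T)=v^\theta e^{-\tau(1-v)/u}=1+O(e^{-\ell})$. The integral of $\varphi_\eta(v+\delta-1)/v$ over the window is $1+O(\delta)$. If $T\in[1/u_+,1/(2u_-)]$, the whole window lies in the range of integration. Its contribution to the inner integral in (7) is then
$$\omega(T)\{\Psi(\tilde P)+O(e^{-\ell})W(\tilde P)\}.$$
For other values of $T$, its contribution lies between $0$ and $(1+O(e^{-\ell}))\,\omega(T)W(\tilde P)$. Outside the window, $\varphi_\eta(v+\delta-1)\le\delta^{-3}e^{-1/(2\delta^2)}\le e^{-1/\delta}$. Taking expectations gives (4). □

In the next lemma, the exponent of $t$ does not depend on the dimension.

**Lemma A.2.** *Let $t,L\ge2$ be integers and let $R=N+L+\log t$. Let $A$ and $F$ be holomorphic near the polydisc $\{\|y\|_\infty\le3\}\subset\mathbb C^N$, with $|A|\le1$ and $|F|\le t$ on it. Then $\int_{[0,1]^N}Ae^F$ can be computed with error at most $e^{-L}\max_{[0,1]^N}|e^F|$ in $t^{O(1)}R^{O(N)}$ bit operations. The computation uses the values of $A$ and $F$, to $R^{O(1)}$ bits, at $R^{O(N)}$ rational points of the cube.*

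**Proof.** We may assume that $t\ge N^2$. Let $\zeta$ be a power of 2 of order $ce^{-L}/t$. Interpolate $A$ and $e^{F/t}$ on the grid $\{0,1/J,\dots,1\}^N$. The node polynomial in one variable has modulus at most 1 on $[0,1]$ and at least $2^{J+1}$ on the circle of radius 3. By Hermite's contour formula, the interpolation error on the cube is at most
$$e\,(3/2)^N\{(1+2^{-J-1})^N-1\}.$$
Take $J=O(R)$, $J\ge1$, and round the coefficients. We obtain polynomials $A_0$ and $Q_0$ over $\mathbb Q(\mathrm i)$ that are within $\zeta$ of $A$ and $e^{F/t}$ on the cube. Their total degree is less than $d=NJ+1$. Their coefficients have a common denominator and length $R^{O(1)}$. Put
$$Q=Q_0+\frac\zeta N\sum_{i=1}^Ny_i^d.$$
Since $|e^{F/t}|\ge1/e$, we have $|A_0Q^t-Ae^F|\le e^{-L}|e^F|$ on the cube. It remains to compute $\int A_0Q^t$ exactly.

Write $I_s(p)=\int_{[0,1]^N}pQ^s$. We compute the table $\{I_s(y^b):|b|\le Nd\}$ for $s=N^2,\dots,t$, where $b$ is a multi-index and $|b|=\sum_jb_j$. The first table is obtained by direct expansion, at cost $R^{O(N)}$.

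For any polynomial $p$, the integral of $\partial_j\{y_j(y_j-1)pQ^{s+1}\}$ vanishes. Hence
$$I_s\big((s+1)\,y_j(y_j-1)\,p\,\partial_jQ+Q\,\partial_j\{y_j(y_j-1)p\}\big)=0.\tag{8}$$
If $Nd<|b|\le(N+1)d$, choose $j$ with $b_j\ge d+1$ and take $p=y^b/y_j^{d+1}$. The polynomial in (8) then has degree $|b|$, and its homogeneous part of that degree is
$$\frac\zeta N\Big\{(s+1)d\,y^b+(b_j-d+1)\sum_{i=1}^N\frac{y^by_i^d}{y_j^d}\Big\}.$$
Now $(N-1)(b_j-d+1)\le(N-1)(Nd+1)<(s+1)d$. So, for each fixed degree, these relations form a strictly diagonally dominant square system. It determines the values $I_s(y^b)$ of that degree from those of lower degree.

Solving $d$ such systems extends the table to degree $(N+1)d$. The next table is then given by $I_{s+1}(y^b)=I_s(Qy^b)$. The last table yields $I_t(A_0)$.

Each system has size $R^{O(N)}$. Every table entry is the integral over the cube of a polynomial with degree $tR^{O(1)}$, whose coefficients and their common denominator have length $tR^{O(1)}$. Integrating a polynomial of degree $m$ multiplies the denominator by a divisor of $\operatorname{lcm}(1,\dots,m+1)^N$. So every entry has length $tR^{O(1)}$, and exact linear algebra gives the stated cost. □

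Let $I(u_1,u_2)$ denote the double integral in (4) with $\Phi=1$ and with $[u_1,u_2]$ in place of $[u_-,u_+]$.

**Lemma A.3.** *Assume* (A1) *and let the $f_i$'s be regular. Let $M\ge e^\ell$ and $L\ge D+\log M$ be integers, and let $[u_1,u_2]\subset[e^{-L},e^L]$. Let $\lambda\in\mathscr P_D$ be either zero or strictly positive on $\mathbb X$. Suppose that $\delta$, $\log u_1$, $\log u_2$ and the coefficients of $\lambda$ are rationals of length $L^{O(1)}$, and that*
$$\max\{1/\delta,\ \|\lambda\|_1,\ \psi(u_2),\ \tau/u_1\}\le M.$$
*Then $I(u_1,u_2)$ can be computed in $M^{O(1)}L^{O(D)}$ bit operations with error at most $e^{-L}B$, where*
$$B=\max_{u_1\le u\le u_2}\max_P\ \omega(1/u)\,W(P)\exp\{P(\lambda)-\psi(u\lambda)+\eta^2|\lambda|^2/2\}.$$

**Proof.** In the variables $(\log u,w,x,s)$, the integrand is $e^F$ times a polynomial in $(w,x)$ bounded by $e^{O(L^2)}$, where
$$F=\log\omega(1/u)+\log W(P_{w,x})+(P_{w,x}-\delta U)(z)-\psi(uz)+\eta^2z\cdot z/2.$$
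Since $\operatorname{Re}\psi(uz)\ge\psi(u\lambda)$, we have $|e^F|\le Be^{-\eta^2|s|^2/2}$.

*Step 1: coordinates.* Call *marks* the points $\pm1$ and, if $\lambda\neq0$, those real parts of roots of $\lambda$ that lie in $\mathbb X$. Almost every $s\in\mathscr P_D$ factors as
$$s(x)=s_D\prod_{\text{real roots}}(x-\sigma_j)\prod_{\text{conjugate pairs}}\{(x-\sigma_j)^2+b_j^2\},\qquad b_j>0,$$
with the $\sigma_j$'s distinct from each other and from the marks. The *type* of $s$ consists of the sign of $s_D$ and the left-to-right order of marks, real roots and pairs. There are $e^{O(D)}$ types. A *gap* is the distance between two consecutive points among the marks and the $\sigma_j$'s.

The polynomials of a given type are parametrized bijectively by $\mathbb R^{D+1}$ through the following coordinates:

- $\log|s_D|$ and the $\log b_j$'s;
- the logarithms of the gaps outside $\mathbb X$;
- between consecutive marks, the logarithms of the ratios of the later gaps to the first one.

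We add the coordinates $\log u$, $\log(w_j/w_q)$ for $j<q$, and $x_1,\dots,x_q$. There are $N=4q$ coordinates in all.

The Jacobian of $(s_D,\sigma,b)\mapsto s$ is $|s_D|^D$, times the product of the distances between the roots, times 2 for each conjugate pair. On each type, this is a polynomial in $(s_D,\sigma,b)$. Passing to logarithmic coordinates multiplies it by $|s_D|$, the $b_j$'s, the $w_j$'s and the gaps, and divides it by the distances between consecutive marks.

*Step 2: truncation.* Put $S=M^3L^2$, so that $\eta S\ge L^2$. We bound the integral of the modulus of the integrand over four regions.

- The region $|s|>S$ contributes at most $Be^{O(L^2)-L^4/4}$.
- The region $|s|\le S$, $|s_D|<e^{-L^3}$ contributes at most $Be^{O(L^2)-L^3}$.
- In the rest of the ball $|s|\le S$, the roots are bounded by $e^{2L^3}$ and the first Jacobian above by $e^{O(L^5)}$. The part where some $b_j$, or some gap adjacent to a $\sigma_j$, is less than $e^{-L^6}$ therefore contributes at most $Be^{O(L^5)-L^6}$.
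- The region where some $w_j<e^{-L^6}$ contributes at most $Be^{O(L^2)-L^6}$.

Up to an error $e^{-L}B/2$, we may thus integrate over any set containing all points with $|s|\le S$ whose coordinates are bounded by $2L^6$. For each type, cut this range of coordinates into boxes with rational corners and sides at most $\varrho=L^{-3}$. There are $L^{O(D)}$ boxes.

Displace the coordinates of a real point by complex amounts of modulus at most $4\varrho$. Each of $u$, $w_j$, $s_D$, $b_j$ and each gap is multiplied by $1+O(\varrho)$. Consider
$$\mathcal H=|s_D|\prod_{\text{real roots}}(1+|\sigma_j|)\prod_{\text{pairs}}(1+|\sigma_j|+|b_j|)^2.$$
This quantity changes by a factor $1+O(D\varrho)$ and always dominates $\|s\|_1$. At real points, $\mathcal H\le3^D|s|$, by Landau's inequality $|s_D|\prod\max(1,|\text{root}|)\le|s|$.

Retain all boxes with $\mathcal H\le2\cdot3^DS$ at the lower corner, and none with $\mathcal H>4\cdot3^DS$ there. Every box meeting $\{|s|\le S\}$ is retained. On the polydisc of radius $4\varrho$ about the lower corner of a retained box, $\|s\|_1\le8\cdot3^DS$.

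*Step 3: holomorphic extension.* Let $\sigma<\sigma'$ be the endpoints of a gap in $\mathbb X$, and put $x(t)=\sigma+t(\sigma'-\sigma)$ for $0<t<1$. Then
$$\psi(uz)=\sum_{\text{gaps in }\mathbb X}(\sigma'-\sigma)\int_0^1\phi\big(uz(x(t)),x(t)\big)\,\mathrm dt.\tag{9}$$
Fix $t$ and let $x(t)$ move with the coordinates. It moves by $O(\varrho)$.

Consider the difference between $x(t)$ and the real part of any root of $s$ or $\lambda$. Up to a fixed sign, it is a combination of gaps with nonnegative coefficients, plus a nonnegative constant. The displacement therefore multiplies it by $1+O(\varrho)$. The same then holds for each quadratic factor, which is a sum of two squares. So $s(x(t))$ and $\lambda(x(t))$ are each multiplied by $1+O(D\varrho)$.

Both values are real before the displacement. It follows that $uz(x(t))$ is also multiplied by $1+O(D\varrho)$, and so it stays in the sector of (A1). Hence (9) extends holomorphically to the polydisc. By (A1) and the concavity of $\psi$, its modulus there is at most $CM(M+3^DS)$.

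By Cauchy's estimate, $|(\log f_i)'|\le2\ell^2$ within distance $1/(2\ell)$ of $\mathbb X$. So $P_{w,x}(f_i)$ is multiplied by $1+O(1/L)$. Thus $\log W$ extends holomorphically, with modulus at most $n(\ell+1)$.

The other terms of $F$ are explicit. Altogether, $|F|\le M^{O(1)}L^{O(1)}e^{O(D)}$ on the polydisc. The factor multiplying $e^F$, including the Jacobians, is holomorphic and bounded by $\exp(L^{O(1)})$.

*Step 4: computation.* The marks are algebraic numbers, which can be ordered and approximated in polynomial time [3]. The argument of Step 3 also shows that, at real coordinates, the integrand in (9) is holomorphic in $t$ on discs of radius $c\min(t,1-t)/D$, with the same bound.

To evaluate (9) within $O(2^{-j})$ times that bound, omit two end intervals of length $2^{-j}$. Cover the rest by $O(Dj)$ intervals, each well inside one of these discs, and integrate an interpolant of degree $O(j)$ on each. Thus $F$ can be evaluated to $L^{O(1)}$ bits in time $M^{O(1)}L^{O(1)}$.

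Finally, rescale each retained box to the unit cube and divide the factor multiplying $e^F$ by its bound. Apply Lemma A.2 with $L^C$ in place of $L$, and sum over the boxes. □

**Proof of Theorem 3.2.** By (A2) and the inequalities of Hölder and Markov,
$$\mathbb P_\omega\{T>t\}\le Ct^{-c},\qquad\mathbb P_\omega\{T<1/u\}\le Ce^{-c\psi(u)},\qquad e^{-\psi(u)}=\mathbb E\,e^{-uT}\le Cu^{-c}.$$
We may take $L$ to be an integer. For a large integer constant $C_1$, set $u_-=e^{-C_1L}$. Choose $u_+=e^j$, with $j$ an integer, so that $C_1L\le\psi(u_+)\le4C_1L$. This is possible because $\psi(eu)\le e\psi(u)$, and the third bound above gives $j=O(L)$. Let $\delta$ be a power of 2 between $\frac14\min(\delta_0,L^{-2})$ and $\min(\delta_0,L^{-2})$. Then $\mathcal E\le e^{-(r+3)L}$.

Apply Lemma A.3 with $\lambda=0$, $M=e^{O(K)}L^2$ and a large multiple of $L$ in place of $L$. Here $B\le e^{O(L)}Z^*$. Together with Theorem 3.1, this yields, at the stated cost, a number $\hat Z$ with
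$$|\hat Z-Z|\le Ce^{-\ell}Z+e^{-(r+2)L}Z^*.\tag{10}$$
This holds for any list of at most $e^\ell$ regular functions in place of $f_1,\dots,f_n$.

Let $n'=\lceil r/\varepsilon^2\rceil$. Given $\tilde P$ and the sample, let $N_1,\dots,N_r$ be independent, with $N_l$ binomial with parameters $n'$ and $\tilde P(h_l)$. The posterior law of $(N_1,\dots,N_r)/n'$ is within $d_{\mathrm W}$-distance $\sqrt{r/(4n')}\le\varepsilon/2$ of $\mathbb G^{\mathbf Y}$. Its probabilities are $Z_{\mathbf j}/Z$, where
$$Z_{\mathbf j}=\mathbb E_\omega\Big[W(\tilde P)\prod_{l=1}^r\binom{n'}{j_l}\tilde P(h_l)^{j_l}\tilde P(1-h_l)^{n'-j_l}\Big].\tag{11}$$
Each $Z_{\mathbf j}$ involves $n+rn'\le e^\ell$ regular functions, and binomial probabilities are at most 1. So (10) computes $Z_{\mathbf j}$ with error at most $Ce^{-\ell}Z_{\mathbf j}+e^{-(r+2)L}Z^*$.

There are at most $e^{r\ell}$ indices $\mathbf j$. If $\Delta\le L$, the errors sum to $O(e^{-\ell})Z$. Taking the positive parts of the real parts and normalizing gives (5).

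For the last assertion, choose $e^{O(K^2)}$ probability measures $P_j$ whose moment vectors form a $3\delta_0$-net. If the $f_i$'s are regular, Lemma A.1(b) gives $Z^*\le2\sum_jW(P_j)$. If also $\Delta>L$, the marginal density of the sample is at most
$$2e^{-L}\sum_j\prod_{i=1}^n\int k(Y_i,x)P_j(\mathrm dx).$$
Each product integrates to 1 in $(Y_1,\dots,Y_n)$, and the bound follows. □

**Proof of Corollary 3.1.** Take $\ell=\lceil C\log(2n/\varepsilon)\rceil$. Under (E), the Taylor polynomial of degree $D$ has error at most $2e^\ell\ell^{-c(D+1)}$ on $\mathbb X$. So the functions are regular for some $D=O(\ell/\log\ell)$. With $L=\ell^3$, we have $L^{O(D)}=e^{O(\ell)}$ and $e^{CK^2-L}\le e^{-\ell^2}$. □

Lower bounds on $Z$ will be obtained by adding $q$ jumps to a CRM. We use the Mecke formula ([12], Theorem 4.4). It states that the expected sum of a functional over ordered $q$-tuples of distinct points of a Poisson process equals the integral, against the product intensity, of its expectation with those $q$ points added.

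**Lemma A.4.** *Let $\lambda\in\mathscr P_D$, and let $\xi$ be a finite CRM whose intensity is at least $b\,e^{-v\lambda(x)}\,\mathrm dv\,\mathrm dx$ on $(0,2)\times\mathbb X$. Fix $P$, and let $\zeta>0$ satisfy $2D\zeta\le\delta_0$ and $3D\zeta\|\lambda\|_1\le1$. Suppose that, on an event $E$ determined by $\xi$, there is a positive measure $\kappa$ with*
$$\kappa(\mathbb X)\le1,\qquad\kappa(\lambda)\le A,\qquad\|\mathbf m(\xi+\kappa)-\mathbf m(P)\|_\infty\le\zeta.$$
*Then the event $E'=\{\|\mathbf m(\xi)-\mathbf m(P)\|_\infty\le3D\zeta\}$ satisfies*
$$\mathbb P(E')\ge(b\zeta^3/2)^q\,e^{-A-1}\,\mathbb P(E).$$
*If the $f_i$'s are regular, then $W(\xi/\xi(\mathbb X))\ge W(P)/2$ on $E'$.*

**Proof.** Fix a realization in $E$. By quadrature, we may take $\kappa=\sum_{j\le q}w_j\delta_{x_j}$ with $w_j\ge0$. Let $\kappa'=\sum_jv_j\delta_{x_j'}$, where $v_j\in[w_j+\zeta,w_j+2\zeta]$, $x_j'\in\mathbb X$ and $|x_j'-x_j|\le\zeta$. Then $\|\mathbf m(\kappa')-\mathbf m(\kappa)\|_\infty\le(2D+1)\zeta$. Hence $\xi+\kappa'$ lies in $E'$ and $\kappa'(\lambda)\le A+1$. These $q$-tuples have product intensity at least $(b\zeta^2)^qe^{-A-1}$.

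On $E'$, the total mass is at most 2, so there are at most $(2/\zeta)^q$ ordered $q$-tuples of jumps of size at least $\zeta$. The Mecke formula now gives the first assertion.

On $E'$, the normalized measure has moments within $6D\zeta\le3\delta_0$ of those of $P$. Lemma A.1(b) gives the second assertion. □

**Proof of Proposition 4.1.** Here $\phi(z,x)=a(x)\log(1+z/\beta(x))$. For small $c$, we have $|\arg(z/\beta(x))|<3\pi/4$ on the domain in (A1). So $|\phi|\le C+C\log(1+|z|)$ there, which gives (A1). The variable $\tilde\mu(\beta)$ has a gamma law with shape $\alpha(\mathbb X)$, and $T$ lies between two constant multiples of it. This gives (A2).

Apply Lemma A.4 with $\xi=\tilde\mu$, $\lambda=0$, $\zeta=\delta_0/(2D)$ and $E=\{T\le\zeta\}$. Take $\kappa=P$ to be a maximizer of $W$. Then $b$ is a constant and $\mathbb P(E)\ge c\,\zeta^{\alpha(\mathbb X)}$. Since $\log(1/\zeta)=O(K)$, we get $Z\ge e^{-O(K^2)}Z^*$. Theorem 3.2 with $L=CK^2$ completes the proof. □

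The generalized gamma case requires one more lemma.

**Lemma A.5.** *Let $\xi_\Lambda$ be a CRM on $[0,1]$ with intensity $\Lambda v^{-1-\gamma}e^{-v\lambda_0(x)}a_0(x)\,\mathrm dv\,\mathrm dx$, where $1\le\lambda_0\le2$, $c\le a_0\le C$ and $0<\Lambda\le e^{C\ell}$. With probability at least $\exp(-K^{O(1)})$, there is a positive measure $\kappa$ on $[0,1]$, of mass $O(D^3)$, such that $\mathbf m(\xi_\Lambda+\kappa)=\mathbb E\,\mathbf m(\xi_\Lambda)$.*

**Proof.** Let $\mathbf e(x)$ be the vector of orthonormal Legendre polynomials on $[0,1]$ of degrees $0,\dots,D$, so that $|\mathbf e(x)|\le D+1$. Put $\Xi_\Lambda=\xi_\Lambda(\mathbf e)-\mathbb E\,\xi_\Lambda(\mathbf e)$. Then $\mathbb E|\Xi_\Lambda|^2\le C_0D\Lambda$ for a constant $C_0$. The mean measure of $\xi_\Lambda$ has a density $\Lambda\bar v(x)$, and that of its jumps of size at least 1 has a density $\Lambda\bar v_1(x)$. Both $\bar v$ and $\bar v_1$ lie between positive constants.

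Let $C_2$ be a large constant. We first show that, if $\Lambda\ge C_2D^3$ and $|y|^2\le8C_0D\Lambda$, then
$$\mathbb P\{|\Xi_\Lambda+y|^2\le4C_0D\Lambda\}\ge e^{-O(D)}.\tag{12}$$
Multiply the intensity on $\{v\ge1\}$ by $1+\vartheta(x)$, where $\vartheta=-y\cdot\mathbf e/(\Lambda\bar v_1)$. For large $C_2$, we have $|\vartheta|\le1/2$. Under the new law, $\Xi_\Lambda+y$ is centered and has second moment at most $2C_0D\Lambda$. So the event in (12) has new probability at least $1/2$.

The relative entropy of the new law with respect to the old is at most the integral of $\vartheta^2$ against the intensity on $\{v\ge1\}$. This is $O(|y|^2/\Lambda)=O(D)$. The inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ now gives (12).

Let $J$ be the largest positive integer with $2^{-J}\Lambda\ge C_2D^3$, or $J=0$ if there is none. Put $\Lambda'=2^{-J}\Lambda$, so that $\Lambda'<2C_2D^3$. Write $\xi_\Lambda$ as a sum of independent CRM's with parameters $\Lambda/2,\dots,\Lambda/2^J$ and one more, $\xi'$, with parameter $\Lambda'$.

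Apply (12) successively to the first $J$ summands, with $y$ the sum of the preceding centered vectors. With probability at least $e^{-O(D\ell)}$, the final sum $y$ satisfies $|y|^2\le4C_0D\Lambda'$. For large $C_2$, this implies $|y\cdot\mathbf e|\le\Lambda'\bar v/2$. If $J=0$, the last bound holds with $y=0$.

Independently, we require
$$\xi'([0,1])\le\frac{\Lambda'\inf\bar v}{2(D+1)^2}.\tag{13}$$
Let $v_0=(c'/D^2)^{1/(1-\gamma)}$, with $c'$ small. The probability that $\xi'$ has no jump above $v_0$ is $\exp\{-O(\Lambda'v_0^{-\gamma})\}\ge\exp(-D^{O(1)})$. Its jumps below $v_0$ have expected sum $O(\Lambda'v_0^{1-\gamma})$. By Markov's inequality, (13) has probability at least $\exp(-D^{O(1)})$. It implies $|\xi'(\mathbf e)\cdot\mathbf e|\le\Lambda'\bar v/2$.

On the intersection of these two events,
$$\kappa(\mathrm dx)=\{\Lambda'\bar v(x)-(y+\xi'(\mathbf e))\cdot\mathbf e(x)\}\,\mathrm dx$$
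is a positive measure of mass $O(D^3)$. By orthonormality, $\kappa(\mathbf e)=-\Xi_\Lambda$, as required. □

**Proof of Proposition 4.2.** It suffices to compute $Z$ with relative error $O(e^{-\ell})$ for any list of at most $e^\ell$ regular functions. Applying this to (11) then gives (5).

We have $\mathbb P_\omega\{T>t\}\le Ce^{-\tau t}$ and $\mathbb P_\omega\{T<1/u\}\le Ce^{-cu^\gamma}$. Take $u_\pm=e^{\pm C_1\ell}$ with $C_1$ a large integer. By (1), $\mathcal EZ^*\le e^{-\ell}Z$ whenever $\delta\le e^{-CK}$ with $C$ large. So it suffices to compute $I(u_-,u_+)$ within $e^{-\ell}Z$.

For $u\in[u_-,u_+]$, define a convex function on $\mathscr C=\{\lambda\in\mathscr P_D:\lambda\ge1\text{ on }\mathbb X\}$ by
$$\Gamma_u(\lambda)=\max_P\{\log W(P)+P(\lambda)\}-\psi(u\lambda).$$
It satisfies $\Gamma_u(1)\le n\ell+1$ and $\Gamma_u(\lambda)\ge\|\lambda\|_{\mathbb X}-n\ell-C(u_+\|\lambda\|_{\mathbb X})^\gamma$. Hence it has a minimizer, and $\|\lambda\|_{\mathbb X}\le R=e^{O(\ell)}$ there.

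*Step 1: the minimum is comparable with $Z$.* We claim that
$$\omega(1/u)\exp\{\min_{\mathscr C}\Gamma_u\}\le\exp(K^{O(1)})\,Z.\tag{14}$$
Let $\lambda$ be a minimizer. The function $\log W$ is concave and continuous on the compact convex set of probability measures. By the minimax theorem, there is a $P^*$ which attains the maximum in $\Gamma_u(\lambda)$ and for which $\lambda$ minimizes $P^*(\cdot)-\psi(u\,\cdot)$ over $\mathscr C$.

Put $\xi=u\tilde\mu$ and $\mathrm d\mathbb P_\lambda=e^{\psi(u\lambda)-\xi(\lambda)}\,\mathrm d\mathbb P$. Under $\mathbb P_\lambda$, $\xi$ is a CRM with intensity $u^\gamma e^{-v\lambda(x)}\nu(\mathrm dv,\mathrm dx)$. Let $\bar\xi$ be its mean measure. The derivative of $\psi(u\,\cdot)$ at $\lambda$ in the direction $p$ is $\bar\xi(p)$. Therefore
$$(P^*-\bar\xi)(p)\ge0\qquad\text{whenever }\lambda+p\in\mathscr C.$$
This applies to every nonnegative $p\in\mathscr P_D$, so $\mathbf m(P^*)=\mathbf m(\bar\xi+\kappa_0)$ for a positive measure $\kappa_0$. Taking $p=1-\lambda$ gives $\kappa_0(\lambda)\le\kappa_0(\mathbb X)\le1$.

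The polynomial $\lambda$ has at most $D$ monotone pieces and takes values in $[1,R]$. So $\mathbb X$ splits into $O(D\ell)$ intervals on each of which $\lambda$ varies by a factor of at most 2. Map such an interval affinely onto $[0,1]$, and multiply the jumps by the minimum of $\lambda$ on it. The restriction of $\xi$ becomes a CRM as in Lemma A.5.

The restrictions are independent. Undo the scaling, and add $\kappa_0$ to the measures supplied by that lemma. With $\mathbb P_\lambda$-probability at least $\exp(-K^{O(1)})$, we obtain a positive measure $\kappa$ such that
$$\mathbf m(\xi+\kappa)=\mathbf m(P^*),\qquad\kappa(\lambda)=O(D^4\ell).$$
In particular, $\kappa(\mathbb X)\le1$.

Apply Lemma A.4 with $P=P^*$, $b=cu_-^\gamma$ and $\zeta=e^{-CK}$, where $C$ is large. Lemma A.1(a) shows that the condition on $\zeta$ holds. We get $\mathbb P_\lambda(E')\ge\exp(-K^{O(1)})$. On $E'$,
$$W(\tilde P)\ge W(P^*)/2,\qquad\omega(T)\ge\omega(1/u)/e,\qquad\frac{\mathrm d\mathbb P}{\mathrm d\mathbb P_\lambda}\ge e^{P^*(\lambda)-\psi(u\lambda)-1}.$$
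Multiplying these bounds proves (14).

*Step 2: finding a near-minimizer.* For given $u$, we compute a rational $\lambda$ of length $K^{O(1)}$ such that $1/2\le\lambda\le2R$ on $\mathbb X$ and $\Gamma_u(\lambda)\le\min_{\mathscr C}\Gamma_u+O(1)$.

Restrict $P$ to a grid of $e^{O(K)}$ points, and replace $\psi(u\lambda)$ by a Riemann sum on that grid. On the range of $\lambda$ considered, the derivatives of $\lambda$, $a\lambda^\gamma$ and the $\log f_i$'s are $e^{O(K)}$. So this changes $\Gamma_u$ by at most 1, and it preserves convexity.

The ellipsoid method approximately minimizes a convex function, given by approximate evaluations, over a convex body with a membership test and known inner and outer balls. Its cost is polynomial in the dimension and in the bit lengths of the data and of the accuracy ([8], Theorem 4.3.13). Continue $\log y$ and $y^\gamma$ linearly below their ranges, so that our functions are defined everywhere.

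Apply the method to the inner maximum, which is over a simplex, and to the outer minimum, over $\{\lambda:1\le\lambda\le R\text{ on }\mathbb X\}$. We may assume $R\geq3$. Membership in the latter set is decided by Sturm sequences. All radii, inverse radii and Lipschitz constants are $e^{O(K)}$. After rounding, we obtain the required $\lambda$ at cost $e^{O(K)}$.

*Step 3: integration.* Split $[\log u_-,\log u_+]$ into $e^{O(\ell)}$ equal intervals. Take them so short that, on each, $\log\omega(1/u)$ and $\psi(u\lambda)$ vary by at most 1 whenever $0\le\lambda\le2R$. On each interval, use the polynomial $\lambda$ computed in Step 2 at its left endpoint. This is allowed because $\chi$ does not depend on $\lambda$.

Take a common rational $\delta=e^{-O(K)}$, small enough for the earlier requirements and for $\eta|\lambda|\le1$. By (14), the quantity $B$ in Lemma A.3 is at most $\exp(K^{O(1)})Z$ on every interval. Apply that lemma with $M=e^{O(K)}$ and $L=K^C$, for large $C$. The total error is at most $e^{-\ell}Z$ and the total cost is $e^{O(\ell)}K^{O(D)}$. □

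**Proof of Proposition 4.3.** Condition (A1) is immediate from (6). A positive stable variable has finite moments of all real orders less than $\gamma$. Since $\theta>-\gamma$, (A2) follows.

Apply Lemma A.4 with $\zeta=\delta_0/(2D)$, $\xi=\zeta\tilde\mu$, $\lambda=0$, $b=c\zeta^\gamma$ and $E=\{T\le1\}$. Take $\kappa=P$ to be a maximizer of $W$. On $E'$, we have $1/2\le\zeta T\le2$, so $\omega(T)\ge c\zeta^{|\theta|}$. Hence $Z\ge e^{-O(K^2)}Z^*$, and Theorem 3.2 applies with $L=CK^2$. □

**Proof of Theorem 4.1.** Write $h=h_1$. We first show that, for every $\ell\ge C\log2n$,
$$\mathbb G^{\mathbf Y}=G_0+G_1,\tag{15}$$
where $G_0$ is a positive measure of mass $O(e^{-\ell})$, and $G_1$ has a density whose variation on $\mathbb R$ is $e^{O(\ell)}$.

In all cases, the intensity is proportional to $a(x)v^{-1-\gamma}e^{-\beta(x)v}$. Here we set $\gamma=0$ in Section 4.1 and $\beta=0$ in Section 4.2. Pick a jump of the CRM with probability proportional to its size, and apply the Mecke formula. Let $\tilde\mu$, $T$ and $\tilde P$ now refer to the remaining jumps. Let the chosen jump have size $Ty$ and location $x$.

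The posterior random probability measure is then $P'=(\tilde P+y\delta_x)/(1+y)$, and the posterior total mass is $T(1+y)$. Given $\tilde\mu$, the pair $(y,x)$ has density proportional to $y^{-\gamma}e^{H(y,x)}$, where
$$H=\log a(x)-(\beta(x)+\tau)Ty-(1+\theta)\log(1+y)+\log W(P').$$
We assign three events to $G_0$.

First, suppose that $\beta+\tau$ is not identically zero. The total mass then has an exponential tail under the prior. By (1), the event $T(1+y)>e^{3\ell}$ has posterior probability $O(e^{-\ell})$, and we remove it. If $\beta+\tau=0$, then $H$ does not involve $T$ and nothing is removed.

Second, for $T\le e^{3\ell}$, or for any $T$ if $\beta+\tau=0$, we have $|\partial_yH|\le e^{O(\ell)}$. So $H$ varies by at most 1 as $y$ ranges over $(0,y_0)$, where $y_0=e^{-O(\ell)}$. For $t<1$, the conditional probability that $y<ty_0$ is therefore at most $e\,t^{1-\gamma}$. We remove the event $y<e^{-C\ell}$, at a further cost $O(e^{-\ell})$.

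Third, for the remaining pairs $(\tilde\mu,y)$, we have $|\partial_xH|\le e^{O(\ell)}$. So the conditional density of $x$ and its derivative are bounded by $e^{O(\ell)}$. We remove the points within $e^{-C\ell}$ of the finitely many zeros of $h'$ in $\mathbb X$, again at a cost $O(e^{-\ell})$.

There remain $O(1)$ intervals of $x$. By analyticity, $|h'|\ge e^{-O(\ell)}$ on them. Given $(\tilde\mu,y)$, the mean $P'(h)$ is a constant plus $\frac y{1+y}h(x)$. By a change of variables, its law restricted to these intervals has a density of variation $e^{O(\ell)}$. Integrating over $(\tilde\mu,y)$ proves (15). Letting $\ell\to\infty$ shows that $\mathbb G^{\mathbf Y}$ is absolutely continuous.

Let $\kappa_t$ be the triangular density on $[-t,t]$, and put $\hat p=\kappa_t*\hat{\mathbb G}$. By (15), and since $\int|\kappa_t'|=2/t$,
$$\int|\hat p-p^{\mathbf Y}|\le\frac2t\,d_{\mathrm W}(\hat{\mathbb G},\mathbb G^{\mathbf Y})+O(e^{-\ell})+te^{O(\ell)}.$$
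Take $\ell=\lceil C\log(2n/\varepsilon)\rceil$ and a rational $t=(\varepsilon/n)^{O(1)}$ so that the last two terms sum to at most $\varepsilon/2$. Compute $\hat{\mathbb G}$ with accuracy $\varepsilon t/4$ by Propositions 4.1–4.3, choosing the regularity parameters for this accuracy as in the proof of Corollary 3.1. The cost is $(n/\varepsilon)^{O(1)}$. □
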